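# Learning in Markov Games: one bit is enough to exploit a general-sum opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in two-player general-sum turn-based Markov Games. In each episode the learner announces a policy, a farsighted opponent best-responds, and regret is measured against the Stackelberg value. Ramponi and Restelli showed that this regret can be exponential in the size of the game, because the opponent can keep the learner away from the states she needs to see.

We show that the obstacle disappears once the opponent may choose between two announced policies. With this one bit per episode, a polynomial-time algorithm has regret $\widetilde O(SH\sqrt{AHK}+S^3A^2H^4)$ against the best randomized history-dependent commitment, for $S$ states, $A$ actions, horizon $H$ and $K$ episodes. The bound holds in every game, involves no gap or visitation probability, and does not require observing the opponent's rewards. We also treat opponents who are rational only up to an inverse-polynomial tolerance. Against them, $H\log_2A$ bits per episode suffice to compete with all commitments that have an inverse-polynomial incentive margin, and all but $O(\log(SAH))$ of these bits are necessary.

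## 1 INTRODUCTION

A learning agent often shares its environment with a party whose goals are neither its own nor their opposite. The usual model is a general-sum Markov Game (MG). Most online guarantees for MGs compare the learner with the minimax value, which treats the other party as an enemy. Xie et al. [2020] asked whether one can do better against an opponent who is not one.

Ramponi and Restelli [2022] made the question precise for turn-based MGs. The learner (the *leader*, she) announces a policy, the opponent (the *follower*, he) best-responds, and the benchmark is the Stackelberg value. Their answer is largely negative. The follower may refuse to enter a region until the leader plays well inside it, and she cannot learn to play well there until he enters. The regret of their algorithm has an additive term that grows with the number of policies, up to $A^{SH}$, and with the inverse of a minimum visitation probability.

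In this obstruction the missing information is held by the follower, who has no way to pass it on. This suggests the question we address:

> "How much must a self-interested opponent be allowed to say before he can be exploited efficiently?"

It is not obvious that a short message helps. There are no payments, his decisions may hinge on arbitrarily small differences, and the leader needs to learn how to threaten him. Our contributions are the following.

1. We prove a lower bound that trades the number $B$ of bits per episode against the follower's tolerance $\delta$. Polynomial regret requires $B\ge1$ and $B+\log_2(1/\delta)\ge H\log_2A-O(\log(SAH))$ (Theorem 5.1).
2. Against an exact best responder, one bit gives polynomial regret in every turn-based MG, in polynomial time (Theorem 6.1). This is our main result.
3. Against a follower with inverse-polynomial tolerance, $H\log_2A$ bits give polynomial regret with respect to commitments with a margin (Theorem 7.1).

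**Paper outline** Section 2 reviews earlier work, and Sections 3 and 4 define the problem. Section 5 contains the lower bound, and Sections 6 and 7 the two algorithms. Complete proofs are in the appendices.

**Remark 1.1.** *Our leader differs from that of Ramponi and Restelli in two ways. Her policies may use memory and public randomization, and she may let the follower choose among policies. Theorem 5.1 shows that the first change alone leaves the regret exponential. The second does not raise the Stackelberg value.*

## 2 RELATED WORKS

**Offline setting** When the game is known, optimal commitments are computed from Pareto frontiers of continuation values, with maximal punishment after deviations [Letchford and Conitzer, 2010, Zhang et al., 2023]. Our planner uses both ideas, but has no numerical access to the follower's values. Gan et al. [2023] learn approximately incentive-compatible history-dependent policies with regret $\widetilde O(K^{2/3})$. Bai et al. [2021] show that noisy reward samples do not suffice to learn the exact Stackelberg value, even when both players are controlled.

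**Online setting** Guarantees against arbitrary opponents use minimax-type benchmarks [Xie et al., 2020, Liu et al., 2026]. Stackelberg regret has been bounded for myopic followers [Zhong et al., 2023] and for quantal responses [Chen et al., 2023, Zhang, 2026]. Nguyen-Tang and Arora [2024] prove a lower bound linear in the number of policies. They avoid it for *consistent* opponents, whose action at a state depends only on the leader's policy at that state. A farsighted best responder is generally not consistent.

**Menus** Learning to commit from best responses can take exponentially many rounds even in matrix games [Peng et al., 2019]. The use of menus to speed it up is due to Han et al. [2024], who treat one-shot problems. Their results for unrestricted follower types use a continuum of options, depend on the bit precision of the payoffs, and assume a known strategy inducing each follower action. In an MG there are exponentially many follower strategies, and finding a policy that induces a given action is the main difficulty.

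**Borrowed techniques** Implementing a choice only with some probability is the random-incentive idea of Becker et al. [1964]. Indexing a dynamic program by the objective comes from Ibarra and Kim [1975]. We also use optimism with doubling epochs [Jaksch et al., 2010] and the known states of R-MAX [Brafman and Tennenholtz, 2002].

## 3 PRELIMINARIES

### 3.1 TURN-BASED MARKOV GAMES

There are $S$ states, each owned by one player, $A\ge2$ actions, a kernel $P$, a horizon $H$ and a fixed initial state. A random initial state costs one extra state and step. Rewards are drawn in $[0,1]$, independently of the past given the state and action, with means $r_1(s,a)$ for the leader and $r_2(s,a)$ for the follower.

A *node* is $x=(h,s)$, a *pair* is $p=(x,a)$, and a *position* is a node or a pair. The *successors* of $p$ are the nodes of step $h+1$. The only node of step $1$ is the *root*, and nodes of step $H+1$ are terminal.

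### 3.2 COMMITMENTS AND VALUE FUNCTIONS

A *commitment* at a terminal node is empty. Elsewhere, a *pure* commitment consists of:

- at a pair, a commitment at each successor;
- at a leader node $x$, an action $a$ and a commitment at $(x,a)$;
- at a follower node $x$, a commitment at $(x,b)$ for each action $b$.

A general commitment is a countable lottery over pure ones, drawn publicly when the position is reached. We write lotteries as convex combinations. Every Markov policy defines a commitment at every position.

**Value Functions** The follower's value $U_q(\pi)$ and the leader's value $W_q(\pi)$ of a commitment $\pi$ at $q$ vanish at terminal nodes and are averaged over lotteries. At a leader node they equal the values at the chosen pair. At a pair,
$$U_p=r_2(p)+\sum_zP(z|p)U_z,\qquad W_p=r_1(p)+\sum_zP(z|p)W_z.$$
At a follower node,
$$U_x=\max_bU_{x,b},\qquad W_x=\min\{W_{x,b}:U_{x,b}=U_x\}.$$
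We omit the subscript at the root.

Let $\overline U(q)$ and $\underline U(q)$ be the largest and smallest values of $U_q(\pi)$. They satisfy the recursion for $U$, with a maximum, respectively a minimum, at leader nodes. They are attained at all positions by deterministic Markov policies $\alpha^*$ (the *carrot*) and $\beta^*$ (the *stick*).

## 4 PROBLEM STATEMENT

In each of $K\geq2$ episodes the leader announces a commitment at the root. She observes the trajectory and her rewards, and knows nothing else about $P,r_1,r_2$. The follower knows the game and cares only about the current episode.

The commitment may contain *offers*. An offer lists $n\ge2$ commitments at the current position, and the follower publicly picks one. It costs $\log_2n$ bits, and its values are defined as at a follower node. A *$B$-bit learner* spends at most $B$ bits along any play of an episode.

**Assumption 4.1.** *The follower is $\delta$-rational: at each of his decisions he takes an option whose value $U$ is within $\delta$ of the best. Otherwise his choices may depend arbitrarily on the past.*

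For $\delta=0$ this is exact best response with adversarial tie-breaking. The benchmark and the regret are
$$V^*=\sup_\pi W(\pi),\qquad \mathbb E[\mathrm{Regret}(K)]=KV^*-\mathbb E\sum_{k=1}^K\sum_{h=1}^Hr_1(s_{k,h},a_{k,h}).$$
The supremum can be restricted to commitments without offers, since an offer can be replaced by an option with the same $U$ and $W$.

**Relation to the Markov benchmark** Ramponi and Restelli use the best value $V^{\mathrm{SE}}$ in a finite class of Markov policies, under a fixed selection of best responses. We have $V^*\ge V^{\mathrm{SE}}$ whenever all best responses to the optimal policy of that class give the leader the same return. This holds for almost every $r_2$, because two deterministic responses with different expected state-action counts tie only on a hyperplane. Some such condition is unavoidable: if $r_2\equiv0$, the selection can favor one arbitrary policy.

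## 5 HARDNESS OF LEARNING WITH FEW BITS

We use a deterministic version of the hiding construction of Ramponi and Restelli. For $H\geq2$ and a code $w\in[A]^{H-1}$, the game $G_w$ starts at a follower state $s_0$. One action *enters* $s_1$. Every other action gives him $1/2$ and leads to a sink.

The leader owns the sink and $s_1,\dots,s_{H-1}$. At $s_j$ with $j<H-1$, action $w_j$ leads to $s_{j+1}$. Action $w_{H-1}$ at $s_{H-1}$ gives both players $1$. All remaining transitions go to the sink, and all remaining rewards are zero. Thus $S=H+1$ and $V^*=1$.

**Theorem 5.1** (Lower bound)**.** *Let $\Gamma=2^{B+1}+(2^B-1)/\delta$ for $\delta>0$, and let $\Gamma=2$ for $B=\delta=0$. For every $B$-bit learner, even one who observes the follower's rewards, there are a game $G_w$ and a $\delta$-rational follower such that*
$$\mathbb E[\mathrm{Regret}(K)]\ge\frac12\min\left\{K,\left\lfloor\frac{A^{H-1}}{2\Gamma}\right\rfloor\right\}.$$

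### 5.1 PROOF SKETCH OF THEOREM 5.1

With $B$ bits the follower can steer the leader to at most $2^B$ codes. For all but $\Gamma$ codes he therefore loses little by picking the first option of every offer and staying out. Such an episode rules out at most $\Gamma$ codes. Appendix A gives the details.

### 5.2 DISCUSSION ON THEOREM 5.1

Without offers, regret is exponential despite constant gaps, deterministic transitions and general commitments. With offers and $\delta\le1$ we have $\Gamma\le3\cdot2^B/\delta$, so regret $\mathrm{poly}(S,A,H,\log K)\sqrt K$ forces
$$B+\log_2(1/\delta)\ge H\log_2A-O(\log(SAH)).$$
Two extreme cases remain possible: one bit with an exact follower, and about $H\log_2A$ bits with an imprecise one. We now give an algorithm for each.

## 6 TMG OPTIMISTIC PLANNING BY COMPARISONS

The algorithm, TMG-OPC, estimates the leader's side of the game from samples. It accesses the follower's side only through his choices and actions.

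**Asking about an unvisited position** For a commitment $\pi$ at a position $q$, define a commitment $C_q[\pi]$ at the root. First draw, publicly and independently:

- a uniformly random sequence $\tau$ of nodes and pairs from the root to $q$, feasible or not;
- two uniformly random deterministic Markov policies $\alpha',\beta'$;
- a number $\eta$, equal to $2^{-i}$ with probability $2^{-i}$ for $i\ge1$.

While play stays on $\tau$, the leader takes the actions of $\tau$. At each pair of $\tau$, including $q$ if it is a pair, she switches permanently to $\alpha'$ with probability $1-\eta$. She also switches to $\alpha'$ if a transition leaves $\tau$, and to $\beta'$ if the follower leaves it. If $q$ is reached with no switch, she plays $\pi$.

To ask the *question* "which of $\pi^0,\pi^1$ is better at $q$?" while playing a commitment $\sigma$, she offers at the root
$$(1-1/K)\,\sigma+(1/K)\,C_q[\pi^i],\qquad i\in\{0,1\}.$$
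The follower's choice is the answer. The draws above are made after it.

The first $2SAH$ questions, at most, build Markov policies $\alpha$ and $\beta$ backward in $h$. At each leader node, $A-1$ questions select the best of the commitments "play $a$, then $\alpha$". Another $A-1$ select the worst of "play $a$, then $\beta$".

**Scripts** Let $\iota=\log(8SAHK^2)$. From $n$ samples of $(s,a)$ form the empirical $\widehat r_1,\widehat P$ and the bonus
$$c(s,a)=2H\sqrt{S\iota/\max(1,n)}.$$
If $n=0$, the empirical reward is $0$ and $\widehat P$ is uniform. A *script* is a commitment labeled with a *claim* $\ell\in[0,H]$, built by these rules.

1. Any commitment with claim $0$ is a script, called *idle*.
2. A lottery over scripts may claim at most their average claim.
3. At a pair $p$, scripts $\sigma_z$ at the successors may be combined with claim at most $\widehat r_1(p)+c(p)+\sum_z\widehat P(z|p)\ell(\sigma_z)$.
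4. At a leader node, an action followed by a script keeps that script's claim.
5. At a follower node, one specifies a set $E$ of *expected* actions, each followed by a script, and arbitrary commitments after the other actions. The claim is the least claim over $E$, or $H$ if $E$ is empty.

An action outside $E$ in rule 5 is a *surprise*. For each follower pair the algorithm keeps two *records*: a flag *abandoned*, initially off, and a counter $t\in\{0,1,2\}$, initially $0$.

**The planner** $\mathrm{Plan}(m)$ sets $\epsilon=H/m$. Going backward, it gives each position $q$ a table $T_q=(\sigma^q_0,\dots,\sigma^q_{J_q})$ of scripts with $\ell(\sigma^q_j)=j\epsilon$. A terminal table holds one idle script. Elsewhere the planner lists as *candidates* the idle script $\alpha$ and the following.

*At a pair $p$.* For each successor $z$ with $\widehat P(z|p)>0$, the *increment* $(z,j)$ replaces $\sigma^z_j$ by $\sigma^z_{j+1}$. Its weight is $\widehat P(z|p)$, and its unknown loss is
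$$L_{z,j}=P(z|p)\,[U_z(\sigma^z_j)-U_z(\sigma^z_{j+1})].$$
Using questions, merge the lists of increments, one list per $z$, by increasing loss per unit weight, preserving the order within each list. Start from $\sigma_0^z$ at every successor. Each prefix of the merged list gives a candidate, with the largest claim allowed.

*At a leader node $x$.* Each action $a$ followed by an entry of $T_{x,a}$ is a candidate.

*At a follower node $x$.* Let $I(b,\pi)$ play $\pi$ after $b$ and $\beta$ after any other action. There are two kinds of candidates.

- *Invitations.* For each non-abandoned $(x,b)$ and each $\sigma\in T_{x,b}$, ask for a comparison of
$$I\big(b,(1-\tfrac1m)\sigma+\tfrac1m\alpha\big)\qquad\text{with}\qquad\tfrac1{2m}I(b,\alpha)+(1-\tfrac1{2m})\beta.\tag{1}$$
If the first is chosen, it is a candidate with $E=\{b\}$ and claim $(1-1/m)\ell(\sigma)$.
- *The release.* After $b$, play $\beta$ if $t(x,b)=0$, a uniform lottery over deterministic Markov policies if $t(x,b)=1$, and the last entry of $T_{x,b}$ if $t(x,b)=2$. Here $E=\{b:t(x,b)=2\}$.

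*Pruning.* Using questions, keep the best candidate for each claim, compute the upper convex hull of the points $(\ell,U_q)$ by the scan of Andrew [1979], and find its highest vertex. For each $j\epsilon$ up to the largest claim, let $\sigma_j^q$ be that vertex if its claim is at least $j\epsilon$. Otherwise let $\sigma_j^q$ be the lottery over two adjacent vertices with average claim $j\epsilon$. In both cases label it $j\epsilon$.

The planner returns the last entry of the root's table.

**Algorithm 1** TMG-OPC

1. Build $\alpha$ and $\beta$ by questions, while playing any policy.
2. Start an epoch: freeze $\widehat r_1,\widehat P,c$ at the current counts, and let $\sigma$ be idle.
3. For $m=2,4,\dots,2^{\lceil\log_2K\rceil}$, run $\mathrm{Plan}(m)$, asking one question per episode while playing $\sigma$. Then replace $\sigma$ by the output. After the last run, keep playing $\sigma$.
4. After every episode, update the records. A surprise in an invitation to $b$ at $x$ abandons $(x,b)$. A surprising action $b$ in the release at $x$ increases $t(x,b)$ by one.
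5. Return to line 2 after any episode with a surprise, or after which some count has reached $\max(1,2n)$, where $n$ is its frozen value.

### 6.1 REGRET GUARANTEES

**Theorem 6.1** (Regret of TMG-OPC)**.** *TMG-OPC is a one-bit learner that never observes the follower's rewards and uses $\mathrm{poly}(S,A,H,K)$ arithmetic operations. In every turn-based MG, against every $0$-rational follower,*
$$\mathbb E[\mathrm{Regret}(K)]=O\left(SH\sqrt{AHK\iota}+S^3A^2H^4\iota^3\right).$$

### 6.2 PROOF SKETCH OF THEOREM 6.1

For every draw in $C_q[\pi]$, the follower's value is nondecreasing in $U_q(\pi)$. If he can be strictly induced to reach $q$, one draw guesses how, and for that draw the dependence is strictly increasing. Wrong guesses cannot cancel the right one. The leader therefore obtains truthful comparisons at $q$ without knowing how to get there.

The planner rounds only the leader's value, so no gap of the follower enters. At other positions the answers may be false. Then either he acts as expected, and the claim is still earned up to bonuses, or he causes one of at most $3SAH$ surprises. The complete proof is in Appendix B.

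### 6.3 DISCUSSION ON THEOREM 6.1

The leading term is that of Ramponi and Restelli, while their exponential additive term becomes polynomial and free of visitation probabilities. The hidden constant is absolute, although $V^*$ is a discontinuous function of the game. This does not contradict Bai et al. [2021], because exact choices carry information that noisy rewards do not.

An offer at the root is the same as a payoff-irrelevant binary opening move of the follower. In games that begin with such a move, the theorem needs no added communication.

## 7 TMG OPTIMISTIC PLANNING WITH HANDOVERS

The questions of Section 6 can have exponentially small stakes, and Theorem 5.1 shows that one bit cannot avoid this. We now use more bits and only polynomial precision. In this section the leader observes the follower's noisy rewards, as in Ramponi and Restelli [2022].

A commitment without offers is *$\gamma$-strict* if, at every follower decision reached with positive probability under best responses, the best action beats all others by at least $\gamma$. Let $V^*_\gamma$ be the supremum of $W$ over these commitments, or $0$ if there are none.

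A *handover* at $q$ lets the follower pick all the leader's remaining actions. It costs at most $H\log_2A$ bits and has value exactly $\overline U(q)$, whatever the leader knows. Set
$$\zeta=\frac{\gamma}{48H},\qquad n_0=\left\lceil\frac{4SH^2\iota}{\zeta^2}\right\rceil,\qquad n_1=\left\lceil\frac{8SAHn_0}{\gamma}\right\rceil.$$

**The stick** All empirical quantities are updated in every episode. Compute $Y$ backward, with $Y=0$ at terminal nodes and $Y(p)=\max\{0,\widehat r_2(p)-c(p)+\sum_z\widehat P(z|p)Y(z)\}$. At leader nodes take the minimum over actions, and at follower nodes the maximum. Let $\beta_k$ play the minimizers.

To *recommend* a follower action is to answer every other action with $\beta_k$. Taking another action is a *refusal*.

**Probes** All nonterminal nodes start *unknown*. A *trial* of $a$ at $x$ plays or recommends $a$, according to who owns $x$, and hands over at $(x,a)$. An action is *retained* after $n_0$ trials in which it is taken, and *dropped* after $n_1$ refused trials. The *probe* at $x$ tries an undecided action with probability $\zeta$, if one exists, and otherwise hands over at $x$.

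A node becomes *known* when all its actions are decided and its probes have made $n_0$ handovers at $x$. For a known node or one of its retained pairs, $\widehat u(q)$ is the follower's average observed return over the first $n_0$ probe handovers at $q$.

**Admissible scripts** Each follower pair has a budget $\theta$, initially $H$. Admissible scripts and their estimated *deficits* $\widehat D$ are defined recursively.

- A handover is admissible, with claim $0$ and $\widehat D=0$.
- The probe at an unknown node is admissible, with claim $H$ and $\widehat D=0$. Reaching it counts as a surprise.
- Lotteries, and rule 3 at retained pairs of known nodes, preserve admissibility. Deficits are averaged by the lottery and by $\widehat P$, respectively.
- At a known node $x$, one may play or recommend a retained action $a$, followed by an admissible $\sigma$. The claim is $\ell(\sigma)$ and the deficit is $\widehat u(x)-\widehat u(x,a)+\widehat D(\sigma)$. At a follower node $E=\{a\}$, and we require $\max\{0,\widehat D(\sigma)\}\le\theta(x,a)$.

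**Algorithm 2** TMG-OPH

1. In each episode, play an admissible script whose claim is within $1/K$ of the supremum.
2. After every $n_1$ refusals of $b$ at a known node $x$, lower $\theta(x,b)$ by $\gamma/4$.

### 7.1 REGRET GUARANTEES

**Theorem 7.1** (Regret of TMG-OPH)**.** *Let $\gamma\in(0,1]$ and $\delta\le\gamma/(48H^2)$. TMG-OPH uses at most $H\log_2A$ bits per episode. In every turn-based MG, against every $\delta$-rational follower, its expected regret with respect to $V_\gamma^*$ is*
$$O\left(SH\sqrt{AHK\iota}+S^3A^2H^8\iota/\gamma^4\right).$$

### 7.2 PROOF SKETCH OF THEOREM 7.1

The deficit is the amount by which the follower's value falls short of $\overline U$. A handover has deficit zero, so deficits depend only on the known part of the game. Replacing the unknown part of an optimal commitment by probes thus costs him almost nothing, and gives him no reason to hide it. Refusals of a sufficiently generous recommendation are few, because they tend to improve the stick. The complete proof is in Appendix C.

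### 7.3 DISCUSSION ON THEOREM 7.1

If the follower's action gaps along the path of the Markov Stackelberg policy are at least $\gamma$, then $V^*_\gamma\ge V^{\mathrm{SE}}$. No gap is needed under any other policy. The games of Section 5 have $V^*_{1/2}=1$, so Theorem 5.1 applies to this benchmark too. For inverse-polynomial $\delta$, the number of bits is optimal up to an additive $O(\log(SAH))$.

## 8 CONCLUSIONS

**Contributions** A best-responding opponent in a turn-based MG can be exploited with polynomial regret as soon as he makes one free binary choice per episode. An imprecise opponent can be exploited if he may suggest the leader's actions, and in the worst case essentially no shorter message will do.

**Future directions** Our leading term exceeds the single-agent rate $H\sqrt{SAK}$ by a factor $\sqrt{SH}$, up to logarithms. We do not know whether the intermediate points of the trade-off in Theorem 5.1 are attainable. Simultaneous moves, and followers who plan across episodes, are not covered by our proofs.

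## A LOWER BOUND

*Proof of Theorem 5.1.* Consider a moment before the follower acts at $s_0$, and suppose the sizes of the remaining offers have product at most $M$ along every play. Sample all remaining lotteries in advance. The ways to answer the offers, when he enters and the states run through $s_1,\dots,s_{H-1}$, form a tree with at most $M$ leaves. Each leaf determines one sequence of leader actions.

Let $p_w$ be the probability that $w$ is among these sequences, so that $\sum_wp_w\le M$. In $G_w$, entering pays nothing outside that event. Hence the current commitment is worth at most $1/2+p_w/2$ to him. When he is about to act at $s_0$, entering is worth at most $p_w$.

Let him pick the first option of an offer whenever it is within $\delta$ of the best, and a best option otherwise. Let him enter only if entering is worth more than $1/2$, and otherwise take a fixed other action. This follower is $\delta$-rational. Call an episode *quiet* if he picks every first option and stays out.

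Before he acts at $s_0$, every option is worth at least $1/2$. So he departs from quiet play at the $i$-th offer only if $p_w>2\delta$. There $i\le B$ and $M\le2^{B-i+1}$, which leaves at most $2^{B-i}/\delta$ codes. He departs at $s_0$ only if $p_w>1/2$, which leaves at most $2^{B+1}$ codes. After he stays out, all options have equal value. In total, at most $\Gamma$ codes cause a departure from a given quiet episode.

Fix all the learner's randomness, including the lotteries. Observations in quiet episodes do not depend on $w$. For $k=\min\{K,\lfloor A^{H-1}/(2\Gamma)\rfloor\}$, the first $k$ episodes are therefore all quiet for at least half of the codes. The leader earns $0$ in a quiet episode and at most $1=V^*$ in any other. Averaging over $w$ and the randomness gives regret at least $k/2$. □

## B PROOF OF THEOREM 6.1

A follower pair $(x,b)$ is *open* if $\overline U(x,b)>\underline U(x)$, and *safe* if $\underline U(x,b)=\underline U(x)$. Every follower node has a safe pair. All leader pairs count as open.

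A position is *live* if some path from the root to it uses only transitions of positive probability and open pairs, including the position itself if it is a pair. It is *flat* if $\overline U=\underline U$ there, and *reliable* if it is live or flat.

**Lemma B.1.** *Positive-probability successors of a reliable pair are reliable. Open pairs and safe pairs of a reliable node are reliable.*

*Proof.* Liveness passes to such successors and to open pairs by definition. By the recursions for $\overline U$ and $\underline U$, flatness passes from a pair to its positive-probability successors, and from a leader node to its pairs. A flat follower node has no open pair. Finally, a safe pair that is not open has $\overline U(x,b)\le\underline U(x)=\underline U(x,b)$, so it is flat. □

**Lemma B.2** (Truthful answers)**.** *In a question at a reliable position $q$, the chosen commitment has $U_q$ at least as large as the other.*

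*Proof.* This is trivial if $q$ is flat, so let $q$ be live. For a fixed draw $(\tau,\alpha',\beta',\eta)$, the follower's value at the root is obtained from $U_q(\pi)$ by nondecreasing affine maps and maxima with constants. It is therefore nondecreasing in $U_q(\pi)$.

Take a draw in which $\tau$ witnesses liveness, $\alpha'=\alpha^*$, $\beta'=\beta^*$, and $\eta H<\overline U(x,b)-\underline U(x)$ for all follower pairs $(x,b)$ on $\tau$. This draw has positive probability. Whatever $\pi$ is, each such pair is worth at least $(1-\eta)\overline U(x,b)>\underline U(x)$, while any other action at $x$ is worth at most $\underline U(x)$. All the maxima are thus attained on $\tau$. Since $\eta$ and the transition probabilities on $\tau$ are positive, the root value is affine in $U_q(\pi)$ with positive slope.

Averaging over draws, $U(C_q[\pi])$ is a strictly increasing function of $U_q(\pi)$. The term in $\sigma$ is common to both options of the offer. □

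**Lemma B.3.** *At every reliable $q$, $U_q(\alpha)=\overline U(q)$ and $U_q(\beta)=\underline U(q)$.*

*Proof.* Use backward induction. At a pair, apply Lemma B.1. At a leader node, apply Lemmas B.1 and B.2.

At a follower node $x$, the statement holds at open pairs by induction, and the other pairs are worth at most $\underline U(x)$ under any commitment. Hence $U_x(\beta)\le\underline U(x)$, and equality follows. If $\overline U(x)>\underline U(x)$, then $\overline U(x)$ is attained at an open pair, so $U_x(\alpha)=\overline U(x)$. Otherwise $x$ is flat. □

**Lemma B.4.** *Whatever the answers, $\mathrm{Plan}(m)$ produces tables of scripts and asks $O(S^2AH\iota\,m)$ questions. At a reliable $q$, the value $U_q(\sigma_j^q)$ is the maximum of $U_q$ over lotteries of candidates with average claim at least $j\epsilon$. It is concave and nonincreasing in $j$.*

*Proof.* Let $\pi_{z,j}$ be the commitment at $p$ that uses $\sigma_j^z$ at $z$ and $\alpha$ at other successors. Then $L_{z,j}=U_p(\pi_{z,j})-U_p(\pi_{z,j+1})$. Put $\lambda=\widehat P(z'|p)/(\widehat P(z|p)+\widehat P(z'|p))$. Comparing the ratios of $(z,j)$ and $(z',j')$ is the question
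$$\lambda\pi_{z,j}+(1-\lambda)\pi_{z',j'+1}\quad\text{versus}\quad\lambda\pi_{z,j+1}+(1-\lambda)\pi_{z',j'}.$$
Merging $S$ lists of length at most $m$ takes $O(Sm\log(2S))$ such questions.

The hull scan visits the candidates in order of claim. Each test compares the middle one of three with the lottery over the outer two that has the same claim, and then deletes it or advances. So pruning uses linearly many questions, and it keeps the rightmost point, for any answers. There are $O(Sm)$ candidates at a pair, and $O(Am)$ candidates and tests (1) at a node. This gives the count.

With truthful answers the scan returns the upper hull, possibly with collinear points. The stated maximum is constant up to the highest vertex and follows the hull afterward. It is therefore concave and nonincreasing. □

Call a follower node *stiff* if none of its safe pairs is open.

**Lemma B.5.** *Let $x$ be a reliable follower node. At all times:*

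*(a) If $(x,b)$ is open, it is not abandoned, and every $\sigma\in T_{x,b}$ with $U_{x,b}(\sigma)\ge\underline U(x)$ yields an invitation.*

*(b) If $x$ is stiff and $t(x,b)=2$, then $(x,b)$ is safe.*

*Proof.* (a) Let $\Delta=\overline U(x,b)-\underline U(x)>0$. By Lemma B.3, the right side of (1) is worth $\underline U(x)+\Delta/(2m)$, and any action followed by $\beta$ is worth at most $\underline U(x)$. If the left side is chosen, it is worth more than $\underline U(x)$, so $b$ is its unique best action. Such an invitation causes no surprise at $x$.

If $U_{x,b}(\sigma)\ge\underline U(x)$, the left side is worth at least $\underline U(x)+\Delta/m$, so it is chosen.

(b) Under any commitment, the action he takes at $x$ is worth at least $\underline U(x)$. Suppose $(x,b)$ is not safe. If it is open, then $U_{x,b}(\beta)=\underline U(x,b)<\underline U(x)$, so its counter stays at $0$.

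If it is not open, every policy after $b$ is worth at most $\underline U(x)$, and $\beta^*$ is worth strictly less. The uniform lottery is then worth strictly less than $\underline U(x)$, so the counter never passes $1$. □

Call the empirical model *accurate* if, for all $(s,a)$, all $f\in[0,H]^S$ and each observed reward $r_i$,
$$|\widehat r_i(s,a)-r_i(s,a)|+|(\widehat P-P)(\cdot|s,a)\cdot f|\le c(s,a).\tag{2}$$

**Lemma B.6** (Optimism)**.** *If the model is accurate, $\mathrm{Plan}(m)$ returns a script with claim at least $V^*-4H^2/m$.*

*Proof.* Say that $\sigma$ *covers $\pi$ with error $e$* at $q$ if
$$U_q(\sigma)\ge U_q(\pi)\qquad\text{and}\qquad\ell(\sigma)\ge W_q(\pi)-e.$$
We show by backward induction that at each reliable position every commitment without offers is covered by a table entry. The error is $0$ at terminal nodes and grows by $2\epsilon$ from each position to the preceding one. At the root it is $4H\epsilon$, which proves the lemma.

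Let $e$ be the error at the positions immediately after $q$. It suffices to cover each pure $\pi$ by a candidate with error $e+\epsilon$. Indeed, a lottery of pure commitments is then covered by the corresponding lottery of candidates. By Lemma B.4, rounding its claim down to the grid gives a table entry with error $e+2\epsilon$.

*Leader node.* Apply the induction hypothesis at the pair chosen by $\pi$.

*Pair $p$.* For each $z$ with $P(z|p)>0$, choose $j_z$ so that $\sigma^z_{j_z}$ covers $\pi_z$. Put $j_z=0$ for the other successors. By (2),
$$\widehat r_1(p)+c(p)+\epsilon\sum_z\widehat P(z|p)j_z\ \ge\ r_1(p)+\epsilon\sum_zP(z|p)j_z\ \ge\ W_p(\pi)-e.$$
Now reset $j_z=0$ wherever $\widehat P(z|p)=0$. This leaves the left side unchanged and, by Lemma B.4, does not lower the follower's value. The vector $(j_z)$ corresponds to a set $X$ of increments of total weight $\omega=\sum_z\widehat P(z|p)j_z$.

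Within each list the losses are nonnegative and nondecreasing, by Lemma B.4 if $P(z|p)>0$ and trivially otherwise. By Lemma B.2, the merged list is therefore sorted. Let $X'$ be its longest prefix of weight at most $\omega$. Its weight is at least $\omega-1$.

The set $X'\setminus X$ weighs no more than $X\setminus X'$, and each of its ratios is at most each ratio in $X\setminus X'$. As the ratios are nonnegative, $X'$ has no larger total loss than $X$. Its candidate covers $\pi$ with error $e+\epsilon$. Capping the claim at $H$ is harmless because $W_p(\pi)\le H$.

*Follower node $x$ where some best action $b$ under $\pi$ is open.* Then $W_x(\pi)\le W_{x,b}(\pi_b)$ and $U_{x,b}(\pi_b)=U_x(\pi)\ge\underline U(x)$. Let $\sigma\in T_{x,b}$ cover $\pi_b$. By Lemma B.5(a) it yields an invitation. Mixing in $\alpha$ does not lower the follower's value, by Lemma B.3, and lowers the claim by at most $H/m=\epsilon$. So this invitation covers $\pi$.

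*Follower node $x$ where no best action under $\pi$ is open.* Then $U_x(\pi)=\underline U(x)$. Each safe action is worth at least $\underline U(x)$, so it is a best action and is not open. Thus $x$ is stiff and
$$W_x(\pi)\le\min_{b\text{ safe}}W_{x,b}(\pi_b).$$
By Lemma B.5(b), every expected action $b$ of the release is safe. Its pair is reliable, so the last entry of $T_{x,b}$ claims at least $W_{x,b}(\pi_b)-e$. The release therefore claims at least $W_x(\pi)-e$. Like every commitment at $x$, it is worth at least $\underline U(x)=U_x(\pi)$ to the follower. □

*Proof of Theorem 6.1.* Each surprise changes a record and ends the epoch. Records change at most three times per pair, so there are at most $3SAH$ surprises. Doublings end $O(SA\iota)$ epochs. Hence there are $O(SAH\iota)$ epochs, each with $O(\iota)$ runs of the planner.

Line 1 costs regret at most $2SAH^2$. By Lemma D.1, episodes that start with an inaccurate model cost at most $H$ in total expectation. In any other episode $k$, the current script $\sigma_k$ is played with probability at least $1-1/K$. By Lemma D.2, the conditional expected regret of that episode is at most
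$$V^*-\ell(\sigma_k)+\frac HK+\mathbb E\Big[2\sum_hc(s_{k,h},a_{k,h})+H\,\mathbb 1\{\text{surprise}\}\ \Big|\ \text{past}\Big].\tag{3}$$

During the run with parameter $m$, we have $V^*-\ell(\sigma_k)\le8H^2/m$. This is trivial for $m=2$ and follows from Lemma B.6 otherwise. By Lemma B.4, these terms sum to $O(S^2AH^3\iota)$ over one run, and to $O(S^3A^2H^4\iota^3)$ over all runs. After the last run of an epoch each is at most $4H^2/K$.

Surprises contribute at most $3SAH^2$, and Lemma D.3 bounds the bonuses. Summing gives the regret bound.

Finally, scripts are stored with pointers to later tables, $C_q$ is given by its sampling procedure, and $m\le2K$. The number of operations is therefore polynomial. □

## C PROOF OF THEOREM 7.1

The follower makes at most one decision per step. From any position $q$ under a commitment $\pi$, his expected return therefore lies in $[U_q(\pi)-H\delta,\,U_q(\pi)]$, and $H\delta\le\zeta$.

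Call $(s,a)$ *rare* in an episode if it has fewer than $n_0$ earlier samples. Otherwise $c(s,a)\le\zeta$. At most $SAn_0$ episodes visit a rare pair. For a follower pair define
$$g(x,b)=\overline U(x,b)-\max_{b'\ne b}\underline U(x,b').$$
A recommendation of $b$ is *generous* if its continuation is worth at least $\max_{b'\ne b}\underline U(x,b')+3\gamma/8$.

**Lemma C.1.** *With probability $1-O(1/K)$, all of the following hold throughout: the model is accurate, every estimate satisfies $|\widehat u(q)-\overline U(q)|\le2\zeta$, and fewer than $n_1$ generous recommendations are refused.*

*Proof.* The first statement is Lemma D.1. Each $\widehat u(q)$ averages $n_0$ returns in $[0,H]$ whose conditional means are within $\zeta$ of $\overline U(q)$. The Azuma-Hoeffding inequality and a union bound over at most $2SAH$ positions give the second.

For the third, consider an episode with an accurate model. Induction using (2) gives $0\le Y\le\underline U$, and
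$$r_2(p)+\sum_zP(z|p)Y(z)\le Y(p)+2c(p).$$
Under $\beta_k$, the action taken at any node satisfies $Y(x,a)\le Y(x)$. Suppose the follower refuses a generous recommendation by playing $b'$ at $x$. Let $\rho$ be the conditional probability of visiting a rare pair from $(x,b')$ onward. Telescoping until the first rare pair shows that his expected return is at most
$$\underline U(x,b')+2H\zeta+H\rho.$$
By $\delta$-rationality it is at least $\underline U(x,b')+3\gamma/8-H\delta$. Hence $\rho\ge\gamma/(4H)$.

An episode contains at most one refusal. So the probability of $n_1$ such refusals in accurate episodes is at most
$$\Pr\big[\mathrm{Bin}(n_1,\gamma/(4H))\le SAn_0\big]\le e^{-SAn_0/4}\le1/K,$$
by the Chernoff bound, since the mean is at least $2SAn_0$. □

**Lemma C.2.** *If no statement of Lemma C.1 has failed by the start of an episode, the script played in it claims at least $V_\gamma^*-1/K$.*

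*Proof.* Define the true deficit $D$ like $\widehat D$, with $P,\overline U$ in place of $\widehat P,\widehat u$. A probe at $x$ is worth at least $\overline U(x)-H\zeta$. Retained pairs are not rare, so each step adds at most $\zeta+4\zeta$ to the error of $\widehat D$. Induction gives, for every admissible $\sigma$ at $q$,
$$0\le D(\sigma)\le\overline U(q),\qquad U_q(\sigma)\ge\overline U(q)-D(\sigma)-H\zeta,\qquad|\widehat D(\sigma)-D(\sigma)|\le5H\zeta.\tag{4}$$

If $\theta(x,b)\le g(x,b)-\gamma/2$, then (4) and $6H\zeta=\gamma/8$ show that every admissible recommendation of $b$ is generous. The budget is therefore never lowered from such a value. It starts at $H\ge g(x,b)$ and moves in steps of $\gamma/4$, so
$$\theta(x,b)\ge g(x,b)-3\gamma/4.\tag{5}$$
If $g(x,b)\ge\gamma$, trials of $b$ are generous as well, so $b$ is never dropped.

Let $\pi$ be $\gamma$-strict. Build a script that follows $\pi$ and recommends the follower's best actions, with two changes. At the first unknown node it uses the probe, and after a transition of probability zero it hands over.

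At every position reached, backward induction gives $D\le\overline U(q)-U_q(\pi_q)$, where $\pi_q$ is the corresponding continuation of $\pi$. At a recommended pair, strictness then gives
$$0\le D\le g(x,b)-\gamma.$$
So $b$ is retained. By (4) and (5), $\max\{0,\widehat D\}\le g(x,b)-3\gamma/4\le\theta(x,b)$. The script is thus admissible.

Give it the largest claims allowed. Probes claim $H$, so backward induction with (2) shows that it claims at least $W(\pi)$. Take the supremum over $\pi$. □

*Proof of Theorem 7.1.* While a node has an undecided action, each probe there runs a trial with probability $\zeta$. The node needs at most $A(n_0+n_1)$ trials, and then at most $n_0$ further probes. The expected total number of probes is thus at most $SH\,(A(n_0+n_1)/\zeta+n_0)$.

An action with a negative budget is never recommended. Hence there are at most $SAH(4H/\gamma+1)n_1$ refusals at known nodes. Both counts are $O(S^3A^2H^7\iota/\gamma^4)$, and together they bound the expected number of surprises.

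By Lemma C.1, episodes that start after a failure cost $O(H)$ in total expectation. In the others, (3) holds with $V_\gamma^*$ in place of $V^*$. Summing it with Lemmas C.2 and D.3 proves the theorem. □

## D AUXILIARY LEMMAS

**Lemma D.1.** *With probability at least $1-1/K$, the model is accurate in every episode.*

*Proof.* For $n=0$, the left side of (2) is at most $1+H\le c$. For $n\ge1$, Hoeffding's inequality gives $|\widehat r_i-r_i|\le\sqrt{\iota/(2n)}$ except with probability $2e^{-\iota}$.

Weissman et al. [2003] prove that the empirical distribution of $n$ independent samples on $S$ points satisfies $\Pr[\|\widehat P-P\|_1\ge u]\le2^Se^{-nu^2/2}$. So $\|\widehat P-P\|_1\le2\sqrt{S\iota/n}$ except with probability $e^{-\iota}$. Since $|(\widehat P-P)\cdot f|\le\frac H2\|\widehat P-P\|_1$, these bounds imply (2). A union bound over $(s,a)$ and $n\le HK$ gives failure probability at most $5SAHKe^{-\iota}\le1/K$. □

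**Lemma D.2.** *If the model is accurate, then for every script $\sigma$ and every behavior of the follower,*
$$\ell(\sigma)\le\mathbb E\Big[\sum_h(r_1+2c)(s_h,a_h)+H\,\mathbb 1\{\text{surprise}\}\Big],$$
*where the sum runs over the rest of the episode.*

*Proof.* Use induction on the script. Idle scripts, lotteries and leader nodes are immediate. At a pair, rule 3 and (2) give $\ell\le r_1(p)+2c(p)+\sum_zP(z|p)\ell(\sigma_z)$. At a follower node, an expected action leads to a script whose claim is at least $\ell$. Any other action, or a probe, is a surprise and contributes $H\ge\ell$. □

**Lemma D.3.** *For both algorithms, the bonuses of the visited pairs sum to $O(SH\sqrt{AHK\iota}+S^{3/2}AH^2\sqrt\iota)$.*

*Proof.* At the $i$-th visit to $(s,a)$, at least $i-H$ visits precede the current episode. The count $n$ used in the bonus thus satisfies $\max(1,n)\ge\frac12\max(1,i-H)$. If $(s,a)$ is visited $N$ times in total, then $\sum_{i\le N}\max(1,i-H)^{-1/2}\le H+2\sqrt N$. Sum over $(s,a)$ and use $\sum_{s,a}\sqrt{N(s,a)}\le\sqrt{SAHK}$. □
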